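\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\fv}{\mathfrak{v}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Controllability of discrete-time linear systems\\ with ergodic drift on Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

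\begin{abstract}
We study discrete-time linear control systems on a connected Lie group $G$ whose drift automorphism varies according to a stationary, ergodic, log-integrable process known to the controller. Assume that $G$ has a closed connected solvable subgroup with compact quotient, as all solvable groups and all groups with finite semisimple center do. We prove that almost sure openness of the reachable and controllable sets implies controllability, for all systems with a given drift, if and only if the Lyapunov exponents of the drift vanish modulo the maximal central torus. The theorem of Ayala, Cavalheiro, Cossich and Santana follows by taking a constant drift on a solvable group. On groups of type R, which include the connected nilpotent groups, openness and the vanishing of these exponents characterize the controllability of each individual system with integrable control amplitude. As an application, we give a quasi-periodic family of systems on the Heisenberg group that is controllable exactly on a Cantor set of parameters.
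\end{abstract}

\section{Introduction}

Consider on $\R^d$ the system
\[
x_{k+1}=Ax_k+Bu_k,\qquad u_k\in U,
\]
where $A$ is invertible and $U$ is a compact convex neighborhood of $0$. It is controllable exactly when the Kalman rank condition holds and the spectrum of $A$ lies on the unit circle (see Colonius, Cossich and Santana \cite{CCS}). When the coefficients vary in time, eigenvalues no longer decide the question. For continuous-time systems on $\R^d$, Schmitendorf and Barmish \cite{SB} expressed null controllability with bounded controls by the divergence of an integral. Johnson and Nerurkar \cite{JN} related it to Lyapunov exponents when the coefficients are driven by an ergodic flow.

On a connected Lie group $G$, the matrix $A$ is replaced by an automorphism $f_0$, called the drift. Let $\cR$ be the set of points reachable from the identity $e$, and $\cC$ the set of points that can be steered to $e$. Ayala, Cavalheiro, Cossich and Santana \cite{ACCS} proved that a system on a solvable group is controllable if $\cR$ and $\cC$ are open and all eigenvalues of $df_0$ have modulus one. They assume that $df_0$ is a product of exponentials of derivations, and they obtain the converse on simply connected nilpotent groups. Cavalheiro, Cossich and Santana \cite{CCSfin} considered groups with finite semisimple center, for commuting derivations with imaginary spectrum. The continuous-time predecessors of these results are due to Da Silva \cite{DS} and to Ayala and Da Silva \cite{ADS}. Recently, Da Silva \cite{DS26} allowed the openness hypothesis to hold at an arbitrary base point. In all these works the drift is constant.

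Our purpose is to extend the theorem of \cite{ACCS}, and its converse, to systems
\[
g_{k+1}=b(\theta^k\omega,u_k)\,f_{\theta^k\omega}(g_k),\qquad u_k\in U.
\]
Here $\theta$ is an invertible ergodic transformation of a probability space, and the $f_\omega$ are arbitrary automorphisms with $\log^+\|df_\omega^{\pm1}\|$ integrable. This covers periodic, quasi-periodic, independent and stationary ergodic Markov coefficients. Each $\omega$ defines a time-varying system, and the controls may depend on the whole of $\omega$. Controllability means that the reachable and controllable sets of the identity equal $G$ almost surely. Call \emph{essential} the Lyapunov exponents of the drift modulo the maximal central torus of $G$. We prove the following.

\begin{itemize}
\item Suppose that $G$ has a closed connected solvable subgroup with compact quotient. Then the essential exponents all vanish if and only if every system with this drift and almost surely open reachable and controllable sets is controllable (Theorems \ref{sufficient} and \ref{main}).
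\item Suppose that $G$ is compact modulo its radical, for instance solvable, and that the control amplitude is integrable. If some essential exponent is nonzero, controllability requires an explicit minimal size of the controls (Theorem \ref{amenable}).
\item Suppose that $G$ is of type R, for instance nilpotent, and that the control amplitude is integrable. Then a system is controllable if and only if its reachable and controllable sets are almost surely open and its essential exponents vanish (Theorem \ref{typeR}).
\end{itemize}

These statements cannot be obtained by freezing the coefficients. A system may be controllable although none of its frozen systems is, and conversely (Examples \ref{frozen} and \ref{heis}).

Our proof treats separately the quotients of a characteristic series of $G$. On vector groups we use a duality argument in the spirit of \cite{SB,JN}, together with a theorem of Kesten. On the semisimple quotient we adapt the uniform homogeneity of symmetric spaces, which Bochi and Navas \cite{BN} used to perturb cocycles with zero exponents. We add a block construction that turns control of one point of the space into exact control in the group.

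Section \ref{prelim} introduces the Lyapunov decomposition and the systems. Section \ref{suff} proves the sufficient condition and applies it to the affine group. Section \ref{nec} contains the converse results and the example on the Heisenberg group.

\section{Preliminaries}\label{prelim}

Throughout, $G$ is a connected Lie group with Lie algebra $\g$ and radical $\Rad G$. We fix an inner product on $\g$ and a constant $L>0$ with $\|\ad X\|\le L|X|$. We write $|g|$ for the distance from $e$ to $g$ in the corresponding left-invariant metric. Thus $|g^{-1}|=|g|$ and $\|\Ad g-I\|\le e^{L|g|}-1$.

\subsection{Central tori and Lyapunov decompositions}

Let $T=T(G)$ be the largest torus in the center of $G$, and let $\mathfrak t$ be its Lie algebra. It is preserved by all automorphisms. It contains every normal torus, because $G$ is connected and a torus has a discrete automorphism group.

\begin{lemma}\label{torus}
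The torus $T(G/T)$ is trivial. If $T(G)$ is trivial, then $\Aut(G)$ has finite orbits in $\pi_1(G)$.
\end{lemma}

\begin{proof}
The preimage of $T(G/T)$ in $G$ is compact, connected, solvable and normal. It is therefore a normal torus, and equals $T$.

Suppose that $T$ is trivial, and let $S$ be a maximal compact torus of $G$. All such tori are conjugate, the map $\pi_1(S)\to\pi_1(G)$ is onto, and inner automorphisms act trivially on $\pi_1(G)$. So it suffices to consider automorphisms preserving $S$. They permute the finitely many weights of $S$ on $\g_{\mathbb C}$. These weights span the dual of the Lie algebra of $S$, since $S$ contains no nontrivial central torus. Hence these automorphisms act on $S$ through a finite group.
\end{proof}

Let $\theta$ be an invertible, ergodic, measure-preserving transformation of a standard probability space $(\Omega,\PP)$. A \emph{drift} is a measurable map $\omega\mapsto f_\omega\in\Aut(G)$ such that $\log^+\|df_\omega\|$ and $\log^+\|df_\omega^{-1}\|$ are integrable. For $n\ge0$, put
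\[
f^n_\omega=f_{\theta^{n-1}\omega}\circ\cdots\circ f_\omega,\qquad
F_{n,\omega}=f^n_{\theta^{-n}\omega}=f_{\theta^{-1}\omega}\circ\cdots\circ f_{\theta^{-n}\omega},\qquad
f^{-n}_\omega=F_{n,\omega}^{-1}.
\]
We write $F_n$ when $\omega$ is understood.

We use the Oseledets theorem in the following form (see \cite[Chapters 3 and 4]{Arn}). There are finitely many numbers $\lambda$, the Lyapunov exponents, and almost surely a measurable splitting $\g=\bigoplus_\lambda\g^\lambda(\omega)$ with $df_\omega\g^\lambda(\omega)=\g^\lambda(\theta\omega)$. The nonzero vectors of $\g^\lambda(\omega)$ are those for which $n^{-1}\log|df^n_\omega X|\to\lambda$ as $n\to\pm\infty$. For every $\eta>0$ there is a measurable family of Euclidean norms $|\cdot|_\omega$ for which the splitting is orthogonal and
\begin{gather}
e^{\lambda-\eta}|X|_\omega\le|df_\omega X|_{\theta\omega}\le e^{\lambda+\eta}|X|_\omega\qquad(X\in\g^\lambda(\omega)),\label{lyap}\\
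\Lambda(\omega)^{-1}|X|\le|X|_\omega\le\Lambda(\omega)|X|\quad(X\in\g),\qquad
\lim_{n\to\pm\infty}\tfrac1n\log\Lambda(\theta^n\omega)=0,\label{temp}
\end{gather}
with $\Lambda\ge1$ measurable. In particular, if all exponents are nonnegative, then
\begin{equation}\label{subexp}
\limsup_{n\to\infty}\tfrac1n\log\|dF_{n,\omega}^{-1}\|\le0\quad\text{almost surely}.
\end{equation}
Given an invariant subspace, the exponents on $\g$ are those on the subspace together with those on the quotient.

Estimating a bracket in both time directions gives $[\g^\lambda(\omega),\g^\mu(\omega)]\subset\g^{\lambda+\mu}(\omega)$, where the last space is zero if $\lambda+\mu$ is not an exponent. Therefore
\[
\g^-(\omega)=\bigoplus_{\lambda<0}\g^\lambda(\omega),\qquad
\g^{+,0}(\omega)=\bigoplus_{\lambda\ge0}\g^\lambda(\omega)
\]
are complementary subalgebras.

\begin{definition}
The \emph{essential exponents} of a drift are its Lyapunov exponents on $\g/\mathfrak t$.
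\end{definition}

For a constant drift $f_0$, they are the logarithms of the moduli of the eigenvalues of $df_0$ on $\g/\mathfrak t$.

\subsection{Linear control systems with ergodic drift}

Let $U\subset\R^m$ be a compact neighborhood of $0$. Let $b:\Omega\times U\to G$ be measurable in $\omega$ and continuous in $u$, with $b(\omega,0)=e$. The \emph{linear system} defined by $f$ and $b$ is
\begin{equation}\label{sys}
g_{k+1}=b(\theta^k\omega,u_k)\,f_{\theta^k\omega}(g_k),\qquad k\in\Z,\quad u_k\in U.
\end{equation}
When $\Omega$ is a point, these are the systems of \cite{ACCS}. The \emph{amplitude} is the function $\beta(\omega)=\max_u|b(\omega,u)|$.

Let $\cR_n(\omega)$ be the set of states at time $0$ that can be reached from $e$ at time $-n$. Let $\cC_n(\omega)$ be the set of states at time $0$ that can be steered to $e$ at time $n$. These compact sets increase with $n$, and their unions are denoted by $\cR(\omega)$ and $\cC(\omega)$. With $B_\omega=b(\omega,U)$, iteration of \eqref{sys} gives
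\begin{align}
\cR_n(\omega)&=B_{\theta^{-1}\omega}\,F_1(B_{\theta^{-2}\omega})\cdots F_{n-1}(B_{\theta^{-n}\omega}),\label{prod}\\
\cR_{n+k}(\omega)&=\cR_n(\omega)\,F_{n,\omega}\big(\cR_k(\theta^{-n}\omega)\big),\label{concat}\\
f^n_\omega(\cC_n(\omega))&=\cR_n(\theta^n\omega)^{-1}.\label{dual}
\end{align}
The distance from a given point to $\cR_n(\omega)$ is measurable in $\omega$. Hence the event that $\cR_n(\omega)$ contains a given compact set is measurable, and likewise for $\cC_n(\omega)$.

The \emph{reversed system} is the linear system over $\theta^{-1}$ with
\[
f^*_\omega=f_{\theta^{-1}\omega}^{-1},\qquad b^*(\omega,u)=b(\theta^{-2}\omega,u)^{-1}.
\]
Its exponents are the negatives of the original ones, and its amplitude is $\beta\circ\theta^{-2}$. By \eqref{prod} and \eqref{dual}, its reachable sets satisfy
\begin{equation}\label{rev}
\cR^*_n(\theta\omega)=f_\omega(\cC_n(\omega)).
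\end{equation}

\begin{definition}
System \eqref{sys} is \emph{controllable} if $\cR(\omega)=\cC(\omega)=G$ almost surely. It is \emph{locally controllable} if $\PP\{e\in\inte\cR_n(\omega)\}>0$ for some $n$.
\end{definition}

By \eqref{dual} and \eqref{rev}, local controllability passes to the reversed system.

\begin{proposition}\label{local}
The sets $\cR(\omega)$ and $\cC(\omega)$ are almost surely open if and only if the system is locally controllable. In this case, almost surely, $\cR(\omega)=\bigcup_n\inte\cR_n(\omega)$ and $\cC(\omega)=\bigcup_n\inte\cC_n(\omega)$.
\end{proposition}

\begin{proof}
Suppose that $\cR(\omega)$ and $\cC(\omega)$ are open. Baire's theorem, applied in their intersection, gives $k$ and a nonempty open set $O\subset\cC_k(\omega)\cap\cR(\omega)$. Choose $x\in O$ and $n$ with $x\in\cR_n(\omega)$. By \eqref{concat} and \eqref{dual},
\[
\cR_{k+n}(\theta^k\omega)\supset f^k_\omega(O^{-1}x),
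\]
which is a neighborhood of $e$. There are only countably many pairs $(k,n)$, so local controllability follows.

Conversely, by \eqref{concat}, the set of $\omega$ such that $e\in\inte\cR_k(\omega)$ for some $k$ is mapped into itself by $\theta$. If it has positive measure, it has full measure. Applying \eqref{concat} again, almost surely every $\cR_n(\omega)$ lies in the interior of some $\cR_{n+k}(\omega)$. The assertion about $\cC$ follows from \eqref{rev}.
\end{proof}

The next proposition expresses controllability in terms of transfers between arbitrary states. For a compact set $D\subset G$, let $A_n(D)$ be the event that every point of $D$ at time $0$ can be steered to every point of $D$ at time $n$.

\begin{proposition}
The system is controllable if and only if $\PP(A_n(D))\to1$ for every compact $D$. In this case, for almost every $\omega$, any state at time $0$ can be steered to any other state.
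\end{proposition}

\begin{proof}
We may assume $e\in D$. For $n\ge2k$, steering to $e$ and waiting there shows that
\[
\{D\subset\cC_k(\omega)\cap\cR_k(\theta^n\omega)\}\subset A_n(D)\subset\{D\subset\cC_n(\omega)\cap\cR_n(\theta^n\omega)\}.
\]
If the system is controllable, then $\PP\{D\subset\cC_k\}$ and $\PP\{D\subset\cR_k\}$ tend to $1$ by Proposition \ref{local}. The first inclusion and the invariance of $\PP$ give $\PP(A_n(D))\to1$. The converse follows from the second inclusion by exhausting $G$ with compact sets. The last assertion holds because $\bigcup_nA_n(D)$ has full measure.
\end{proof}

\section{Controllability with vanishing exponents}\label{suff}

We shall use the following hypothesis on the group.
\begin{center}
(H)\quad There is a closed connected solvable subgroup $H\subset G$ such that $G/H$ is compact.
\end{center}
It holds whenever $G/\Rad G$ has finite center: take for $H$ the preimage of the factor $AN$ of an Iwasawa decomposition. It also holds for some semisimple groups with infinite center. For instance, the universal cover of $SU(2,1)$ acts transitively on the sphere $S^3$ with connected solvable stabilizer.

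\subsection{General results}

We say that a drift is \emph{filling} if, for every neighborhood $W$ of $e$, almost surely
\begin{equation}\label{fill}
\bigcup_{n\ge0}W\,F_1(W)\cdots F_n(W)=G.
\end{equation}
We establish this property for abelian groups and for semisimple groups, and then combine the two cases.

\begin{lemma}\label{abelian}
Every drift on a torus is filling. A drift on a Euclidean space is filling if its exponents are nonnegative.
\end{lemma}

\begin{proof}
Let $\mu$ be the Haar probability measure of a torus. Kneser's inequality \cite{Kne} states that $\mu(AB)\ge\min\{1,\mu(A)+\mu(B)\}$ for nonempty compact sets $A,B$. Take $W$ compact. Automorphisms preserve $\mu$, so the products in \eqref{fill} eventually have measure one. Being compact, they then equal the torus.

Now let $G=V$ be a Euclidean space and $W$ a ball centered at $0$. The union in \eqref{fill} is convex. If it is not $V$, some nonzero functional $\langle\xi,\cdot\rangle$ is bounded above on it, and then $\sum_j|F_j^\top\xi|<\infty$. So it suffices to show that the subspace
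\[
E(\omega)=\Big\{\xi\in V:\ \sum_{j\ge0}|F_{j,\omega}^\top\xi|^2<\infty\Big\}
\]
is almost surely zero.

Put $\Gamma_n=\sum_{j=0}^nF_jF_j^\top$. The inequality $\xi^\top\Gamma_n\xi\le c$ is equivalent to $\xi\xi^\top\le c\,\Gamma_n^{-1}$. Hence $E(\omega)$ is the range of the decreasing limit of the matrices $\Gamma_n^{-1}$, and is measurable. Also $f_{\theta^{-1}\omega}^\top E(\omega)=E(\theta^{-1}\omega)$, so its dimension $p$ is almost surely constant.

Suppose that $p>0$. Let $J(\omega)$ be the logarithm of the $p$-dimensional Jacobian of $f_{\theta^{-1}\omega}^\top$ on $E(\omega)$. This function is integrable, and $J_n=\sum_{j=0}^{n-1}J\circ\theta^{-j}$ is the logarithm of the Jacobian of $F_n^\top$ on $E(\omega)$. Since $F_n^\top\to0$ on $E(\omega)$, we have $J_n\to-\infty$ almost surely. Kesten's theorem \cite{Kes} says that an integrable function whose ergodic sums tend to $-\infty$ almost surely has negative mean. But $J_n\ge-p\log\|F_n^{-1}\|$, so \eqref{subexp} and Birkhoff's theorem give $\int J\,d\PP\ge0$. This is a contradiction.
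\end{proof}

Let now $G$ be semisimple. We use the standard structure theory in \cite[Chapters VI and VII]{Kna}. Fix a Cartan involution $\vartheta$ with decomposition $\g=\mathfrak k\oplus\mathfrak p$, and use the inner product $-\operatorname{tr}(\ad X\ad\vartheta Y)$. Let $K$ be the analytic subgroup of $\mathfrak k$. It is the direct product of a vector group and a compact connected group $K'$, which is its unique maximal compact subgroup. If the center of $G$ is finite, then $K=K'$.

Choose a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ and a closed positive chamber $\mathfrak a^+$. Let $\mathfrak n^-$ be the sum of the negative root spaces, and let $\mathfrak m$ be the centralizer of $\mathfrak a$ in $\mathfrak k$. The analytic subgroups of $\mathfrak a,\mathfrak n^-,\mathfrak m$ are denoted by $A,N^-,M_0$. Put $\mathfrak q=\mathfrak m\oplus\mathfrak a\oplus\mathfrak n^-$.

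We give $\mathcal Y=G/K'$ the invariant Riemannian metric induced by the inner product. We write $o=eK'$, and $B(y,r)$ for closed balls. For finite center, the next lemma is the uniform homogeneity property used in \cite{BN}.

\begin{lemma}\label{homog}
Let $G$ be semisimple and satisfy (H). For every neighborhood $W$ of $e$ there is $\delta>0$ such that $W\cdot y\supset B(y,\delta)$ for all $y\in\mathcal Y$.
\end{lemma}

\begin{proof}
We first show that $K=M_0K'$. Let $\mathfrak h$ be the Lie algebra of $H$. Its orbit under $\Ad G$ in the Grassmannian is compact. A connected group of real triangular matrices has a fixed point in every nonempty compact invariant subset of projective space. This follows by induction along a subnormal series with one-dimensional quotients, because each orbit of a one-parameter group with real spectrum converges to a fixed point.

Apply this to $AN^-$ in the Pl\"ucker embedding. After conjugating $H$, we may assume that $\mathfrak a+\mathfrak n^-$ normalizes $\mathfrak h$. Then $\mathfrak s=\mathfrak h+\mathfrak a+\mathfrak n^-$ is a solvable subalgebra, and it is the sum of its intersections with the weight spaces of $\mathfrak a$. It contains no nonzero vector $X$ of a positive root space, since $X$ and $\vartheta X\in\mathfrak n^-$ would generate a copy of $\mathfrak{sl}_2(\R)$. Thus $\mathfrak h\subset\mathfrak q$, and $G/M_0AN^-\cong K/M_0$ is compact. The image of $M_0$ in the vector group $K/K'$ is therefore a cocompact subspace. This proves $K=M_0K'$.

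Since $M_0$ commutes with $A$, the decomposition $G=K\exp(\mathfrak a^+)K$ now shows that every $y\in\mathcal Y$ has the form $k\exp(X)\cdot o$, with $k\in K$ and $X\in\mathfrak a^+$. Also, $\g$ is the sum of $\mathfrak q$ and the Lie algebra of $K'$.

We may assume that $W=\exp\{Z\in\g:|Z|\le\varepsilon\}$, a set normalized by $K$. Put $W_{\mathfrak q}=\exp\{Z\in\mathfrak q:|Z|\le\varepsilon\}$. Then $W_{\mathfrak q}\cdot o$ contains a ball $B(o,\delta)$. For $X\in\mathfrak a^+$, the map $\Ad(\exp X)$ preserves $\mathfrak q$ and has norm at most one there. Hence $\exp(X)W_{\mathfrak q}\subset W\exp(X)$, and
\[
W\cdot y=kW\exp(X)\cdot o\supset k\exp(X)W_{\mathfrak q}\cdot o\supset B(y,\delta).\qedhere
\]
\end{proof}

The following result needs no stationarity.

\begin{proposition}\label{semisimple}
Let $G$ be semisimple and satisfy (H), and let $W$ be a neighborhood of $e$. There is $c>0$ such that \eqref{fill} holds for every sequence of automorphisms $F_1,F_2,\dots$ with
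\[
\limsup_{n\to\infty}\tfrac1n\log\|dF_n^{-1}\|<c.
\]
\end{proposition}

\begin{proof}
Let $\Xi$ be the group of automorphisms of $G$ whose differentials commute with $\vartheta$. Its elements are orthogonal on $\g$ and preserve $K'$. So $\widehat G=G\rtimes\Xi$ acts isometrically on $\mathcal Y$ by $(g,\xi)\cdot xK'=g\xi(x)K'$. The stabilizer of $o$ is $K'\rtimes\Xi$.

By the conjugacy of Cartan involutions, each $F_j$ is conjugation by an element $x_j=(\exp X_j,\xi_j)$ of $\widehat G$, with $X_j\in\mathfrak p$. The operator $\ad X_j$ is symmetric and its spectrum is symmetric about zero. Therefore $\log\|dF_j^{-1}\|=\|\ad X_j\|$, and
\begin{equation}\label{disp}
D_j:=d(o,x_j\cdot o)\le|X_j|\le\sqrt{\dim G}\,\log\|dF_j^{-1}\|.
\end{equation}
Set $x_0=e$.

Choose $W_1=\exp\{|Z|\le\varepsilon\}$ with $W_1^2\subset W$, and let $\delta$ be given by Lemma \ref{homog} for $W_1$. The set $V=W_1\cap K'$ is normalized by the stabilizer of $o$. As $K'$ is compact and connected, $V^\ell=K'$ for some $\ell\ge1$. We take
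\[
c=\frac{\delta}{(2\ell+2)\sqrt{\dim G}}.
\]
For $i<j$, put
\[
S_{i,j}=(W_1x_i^{-1}x_{i+1})(W_1x_{i+1}^{-1}x_{i+2})\cdots(W_1x_{j-1}^{-1}x_j)\subset\widehat G.
\]
The space $\mathcal Y$ is geodesic, so $W_1\cdot B(y,r)\supset B(y,r+\delta)$. By induction,
\begin{equation}\label{balls}
S_{i,j}\cdot o\supset B\big(x_i^{-1}x_j\cdot o,\ (j-i)\delta\big).
\end{equation}

Fix $g\in G$, and put $N=(\ell+1)n$. By \eqref{disp} and the choice of $c$, for large $n$ we have
\[
D_n+d(o,g\cdot o)+D_N\le n\delta,\qquad D_{in}+D_{(i+1)n}\le n\delta\quad(1\le i\le\ell).
\]
Thus \eqref{balls} provides $s_i\in S_{in,(i+1)n}$, for $0\le i\le\ell$, such that
\[
s_0\cdot o=gx_N\cdot o,\qquad s_i\cdot o=o\quad(1\le i\le\ell).
\]
The element $s_0^{-1}gx_N(s_1\cdots s_\ell)^{-1}$ fixes $o$. It belongs to $G$, because $s_0s_1\cdots s_\ell$ and $x_N$ have the same image in $\Xi$. Hence it lies in $K'=V^\ell$. Since $s_1,\dots,s_\ell$ normalize $V$, and $VW_1\subset W$, we get
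\[
gx_N\in s_0(Vs_1)\cdots(Vs_\ell)\subset(Wx_0^{-1}x_1)\cdots(Wx_{N-1}^{-1}x_N)=W F_1(W)\cdots F_{N-1}(W)\,x_N.
\]
Cancelling $x_N$ finishes the proof.
\end{proof}

\begin{proposition}\label{filling}
If $G$ satisfies (H), then every drift with nonnegative essential exponents is filling.
\end{proposition}

\begin{proof}
The property is stable under extensions. Indeed, let $G_1$ be a closed connected normal subgroup preserved by the drift, and suppose that the drifts induced on $G_1$ and on $G/G_1$ are filling. For almost every $\omega$, each $g\in G$ can be written as
\[
g=rF_{n,\omega}(a),\qquad r\in WF_1(W)\cdots F_{n-1}(W),\quad a\in G_1.
\]
Almost surely, \eqref{fill} holds in $G_1$, for $W\cap G_1$, at all the points $\theta^{-n}\omega$. Expanding $a$ accordingly and using $F_{n,\omega}F_{j,\theta^{-n}\omega}=F_{n+j,\omega}$, we obtain \eqref{fill} in $G$.

The drift on $T$ is filling by Lemma \ref{abelian}. The closed derived series of $(\Rad G)/T$ has connected abelian quotients. Each of these has a characteristic maximal torus, with a vector group as quotient. The exponents on these vector groups are essential exponents, so Lemma \ref{abelian} applies to every piece. Hence the drift on $\Rad G$ is filling.

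Finally, $G/\Rad G$ satisfies (H), as the closure of the image of $H$ shows. Its exponents are also essential exponents. By \eqref{subexp} and Proposition \ref{semisimple}, the drift on it is filling.
\end{proof}

We can now prove the sufficient condition. It requires no bound on the amplitude.

\begin{theorem}\label{sufficient}
Let $G$ satisfy (H), and suppose that $\cR(\omega)$ and $\cC(\omega)$ are almost surely open.
\begin{itemize}
\item[1)] If the essential exponents are nonnegative, then $\cR(\omega)=G$ almost surely.
\item[2)] If they are nonpositive, then $\cC(\omega)=G$ almost surely.
\end{itemize}
In particular, system \eqref{sys} is controllable if all essential exponents vanish.
\end{theorem}

\begin{proof}
By Proposition \ref{local}, there are $n_0$, a compact neighborhood $W$ of $e$, and a set $\Omega_0$ of positive measure such that $W\subset\cR_{n_0}(\omega)$ for $\omega\in\Omega_0$.

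We may assume that distinct visits to $\Omega_0$ are more than $n_0$ steps apart. To arrange this, replace $\theta$ by its product with the fair Bernoulli shift on $\{0,1\}^{\Z}$, which is again ergodic. Replace $\Omega_0$ by its product with the cylinder $\{s_0=1,\ s_1=\dots=s_{n_0}=0\}$. The system does not depend on the added coordinate.

For $\omega\in\Omega_0$, let $0=t_0<t_1<\cdots$ be the times with $\theta^{-t_j}\omega\in\Omega_0$. By \eqref{concat},
\[
\cR(\omega)\supset W\,F_{t_1}(W)\cdots F_{t_j}(W)\quad\text{for all }j.
\]
Let $\tau$ be the first return time to $\Omega_0$. The first return map is ergodic, and by Kac's formula $\omega\mapsto f^{\tau(\omega)}_\omega$ is log-integrable over it. Its backward products are the $F_{t_j}$, and its exponents are the original ones divided by $\PP(\Omega_0)$. In case 1), Proposition \ref{filling} therefore gives $\cR(\omega)=G$ for almost every $\omega\in\Omega_0$. Since $\cR(\omega)\supset F_{n,\omega}(\cR(\theta^{-n}\omega))$, the equality holds almost everywhere.

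This argument used only local controllability. Applying it to the reversed system and using \eqref{rev} proves 2).
\end{proof}

If $\Omega$ is a point and $G$ is solvable, we recover the controllability theorem of \cite{ACCS}, for an arbitrary automorphism.

\begin{remark}
Stationarity cannot be omitted. On $\R$, the system
\[
x_{k+1}=\Big(\frac{k+2}{k+1}\Big)^2x_k+u_k,\qquad |u_k|\le1,\quad k\ge0,
\]
has Lyapunov exponent zero. Yet a state that can be steered to $0$ satisfies $|x_0|\le\sum_{n\ge2}n^{-2}$.

Some hypothesis on $G$ is needed as well. Let the universal cover of $SL_2(\R)$ act on the universal cover $\R$ of the projective line $\R/\pi\Z$. Take $v=\exp X$, with $X$ nilpotent, fixing $0$ and moving the points of $(-\pi,0)$ to the right. Let the drift be conjugation by $v$, and let $B_\omega=W$ be a small compact neighborhood of $e$. Then $Wv$ maps $[-1,\infty)$ into itself. Hence $\cR_n\cdot0=(Wv)^n\cdot0\subset[-1,\infty)$, and $\cR\ne G$. We do not classify the ergodic drifts on groups that fail (H).
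\end{remark}

\subsection{The affine group}

As in \cite{ACCS}, write the two-dimensional affine group as $\R_{>0}\times\R$, with product $(x,y)(x',y')=(xx',y'+x'y)$. Consider the drift
\[
f_\omega(x,y)=\big(x,\ a(\omega)(x-1)+d(\omega)y\big),
\]
where $\log^+|a|$ and $\log|d|$ are integrable. Take a scalar control and $b(u)=(h(u),p(u))$, with $h>0$ and $p$ of class $C^1$, $h(0)=1$ and $p(0)=0$.

\begin{proposition}\label{affine}
This system is controllable if $\int\log|d|\,d\PP=0$ and, with positive probability,
\[
h'(0)\big(a\,h'(0)+(d-1)p'(0)\big)\ne0.
\]
\end{proposition}

\begin{proof}
The matrix $df_\omega$ is triangular with diagonal entries $1$ and $d(\omega)$, so the exponents are $0$ and $\int\log|d|\,d\PP$. The displayed expression is the Jacobian determinant at the origin of $(u,u')\mapsto b(u)f_\omega(b(u'))$. Thus the system is locally controllable, and Proposition \ref{local} and Theorem \ref{sufficient} apply.
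\end{proof}

\section{Necessary conditions for controllability}\label{nec}

We write $\varrho$ for the spectral radius. All the converse results use the following obstruction.

\begin{lemma}\label{obstruction}
Suppose that $T(G)$ is trivial, that $\beta$ is integrable, and that the drift has negative exponents, the largest being $-\gamma$. Let $\fv$ be an abelian ideal, invariant under $\Aut(G)$, such that:
\begin{itemize}
\item[1)] $\g^-(\omega)\subset\fv$ almost surely;
\item[2)] for some norm on $\fv$, $\|\Ad g|_\fv\|=\varrho(\Ad g|_\fv)$ for all $g\in G$;
\item[3)] $\kappa_\fv:=\int\max_u\log\varrho(\Ad b(\omega,u)|_\fv)\,d\PP<\gamma$.
\end{itemize}
Then $\cR(\omega)\ne G$ almost surely.
\end{lemma}

\begin{proof}
By 2), the function $\nu(g)=\varrho(\Ad g|_\fv)$ is submultiplicative. It is also invariant under automorphisms. For $X\in\g^-(\omega)$, the vectors
\[
df^n_\omega\Ad(g)X=\Ad(f^n_\omega(g))\,df^n_\omega X
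\]
therefore decay exponentially. So $\g^-(\omega)$ is an abelian ideal.

The universal cover $\widetilde G$ is then the semidirect product of the vector group $\g^-(\omega)$ and the analytic subgroup of $\g^{+,0}(\omega)$. Let $c_\omega:\widetilde G\to\g^-(\omega)$ be the projection onto the first factor. Lifting the automorphisms to $\widetilde G$, we have
\begin{equation}\label{coc}
c_\omega(gg')=c_\omega(g)+\Ad(g)c_\omega(g'),\qquad c_\omega(F_n(g))=dF_n\,c_{\theta^{-n}\omega}(g).
\end{equation}
The differential of $c_\omega$ at $e$ is the projection $\pi_\omega$ onto $\g^-(\omega)$ along $\g^{+,0}(\omega)$. Integrating the first identity along a shortest path gives $|c_\omega(g)|\le\|\pi_\omega\|\,|g|\,e^{L|g|}$. With \eqref{lyap} and \eqref{temp}, this yields numbers $a_n(\omega)$ such that
\begin{equation}\label{decay}
|c_\omega(F_n(g))|\le a_n(\omega)\,e^{(L+1)|g|},\qquad\limsup_{n\to\infty}\tfrac1n\log a_n(\omega)\le-\gamma.
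\end{equation}

Let $z\in\pi_1(G)\subset\widetilde G$. By Lemma \ref{torus}, the elements $F_n^{-1}(z)$ lie in a finite set. Applying \eqref{decay} to them gives $c_\omega(z)=0$. Hence $c_\omega$ descends to a surjective map $G\to\g^-(\omega)$, which still satisfies \eqref{coc} and \eqref{decay}.

By \eqref{prod}, every $r\in\cR(\omega)$ has the form $b_0F_1(b_1)\cdots F_{n-1}(b_{n-1})$, with $b_j\in B_{\theta^{-j-1}\omega}$. Thus, for a constant $C$ comparing the two norms on $\fv$,
\[
|c_\omega(r)|\le C\sum_{j\ge0}a_j(\omega)\,e^{(L+1)\beta(\theta^{-j-1}\omega)}\prod_{i=0}^{j-1}\max_u\nu\big(b(\theta^{-i-1}\omega,u)\big).
\]
By Birkhoff's theorem, $\beta(\theta^{-j}\omega)/j\to0$, and the product has exponential growth rate $\kappa_\fv$. The series converges by 3). So $c_\omega$ is bounded on $\cR(\omega)$, whereas it is unbounded on $G$.
\end{proof}

\begin{proposition}\label{small}
Let $G$ be any connected Lie group, and suppose that the drift has a nonzero essential exponent. Then there is a measurable function $\varepsilon:\Omega\to(0,1]$ such that no system with this drift and with $\beta\le\varepsilon$ is controllable.
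\end{proposition}

\begin{proof}
A controllable system induces a controllable system on $G/T$, whose amplitude for the quotient metric is no larger. Reversing time if necessary, we may therefore assume that $T$ is trivial and that some exponent is negative.

Choose $\eta>0$ and $q\in(0,1)$ such that $e^{\mu-\lambda+2\eta}\le q$ whenever $\mu<\lambda$ are exponents. For each exponent $\lambda$, write $X=X_{<\lambda}+X_{\ge\lambda}$ according to the Oseledets splitting, and put
\[
\mathcal K_\lambda(\omega)=\{X\in\g:\ |X_{<\lambda}|_\omega\le|X_{\ge\lambda}|_\omega\}.
\]
By \eqref{lyap}, $df_\omega$ maps this cone into $\{|X_{<\lambda}|_{\theta\omega}\le q|X_{\ge\lambda}|_{\theta\omega}\}$. Any linear map within $(1-q)/4$ of the identity, in the operator norm of $|\cdot|_{\theta\omega}$, sends the latter set into $\mathcal K_\lambda(\theta\omega)$. Choose $\varepsilon$ so that
\[
\Lambda(\theta\omega)^2\big(e^{L\varepsilon(\omega)}-1\big)\le(1-q)/4.
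\]
If $\beta\le\varepsilon$, then every map $\Ad(b(\omega,u))\,df_\omega$ sends $\mathcal K_\lambda(\omega)$ into $\mathcal K_\lambda(\theta\omega)$. For $r\in\cR_n(\omega)$, the map $\Ad(r)\,dF_n$ is a composition of $n$ such maps. Applying it to $\g^\lambda(\theta^{-n}\omega)$, we obtain
\[
\Ad(r)\,\g^\lambda(\omega)\subset\mathcal K_\lambda(\omega)\qquad(r\in\cR(\omega)).
\]

Suppose that the system is controllable. Let $X\in\g^-(\omega)$ and $Y\in\g^\lambda(\omega)$. Then
\[
\Ad(\exp sX)Y-Y=s[X,Y]+\tfrac{s^2}2[X,[X,Y]]+\cdots
\]
is a polynomial in $s$ with values in $\bigoplus_{\mu<\lambda}\g^\mu(\omega)$. By the cone inclusion it is bounded, so $[X,Y]=0$. Thus $\g^-(\omega)$ is almost surely central. Lemma \ref{obstruction} now applies with $\fv$ the center of $\g$ and $\kappa_\fv=0$, and contradicts controllability.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{main}
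Let $G$ be a connected Lie group satisfying (H), and let $(f_\omega)$ be an ergodic log-integrable drift. The following are equivalent.
\begin{itemize}
\item[a)] All Lyapunov exponents of the drift on $\g/\mathfrak t$ vanish.
\item[b)] Every linear system with this drift whose sets $\cR(\omega)$ and $\cC(\omega)$ are almost surely open is controllable.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{sufficient} shows that a) implies b). Suppose that a) fails, and take $\varepsilon$ from Proposition \ref{small}. Let $U$ be the closed unit ball of $\g$, and put $b(\omega,u)=\exp(\varepsilon(\omega)u)$. This system is locally controllable, so its sets $\cR(\omega)$ and $\cC(\omega)$ are almost surely open. It has $\beta\le\varepsilon$, so it is not controllable.
\end{proof}

On solvable groups the smallness condition can be made explicit. For a system with integrable amplitude, define the finite number
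\[
\kappa=\int\max_{u\in U}\ \max\big\{\log\varrho(\Ad b(\omega,u)),\ \log\varrho(\Ad b(\omega,u)^{-1})\big\}\,d\PP.
\]
It is unchanged by time reversal, and it does not increase on passing to a quotient group.

\begin{theorem}\label{amenable}
Suppose that $G/\Rad G$ is compact and that $\beta$ is integrable. Suppose that some essential exponent is nonzero, and that $\kappa<|\lambda|$ for every nonzero essential exponent $\lambda$. Then the system is not controllable.
\end{theorem}

\begin{proof}
We use induction on $\dim G$. As before, we may assume that $T$ is trivial and that some exponent is negative. The radical is nontrivial, because automorphisms of a compact semisimple Lie algebra preserve its definite Killing form. Let $\fv$ be a nonzero abelian $\Aut(G)$-invariant ideal of least dimension.

\emph{Case 1: $\g/\fv$ has no negative exponent.} Then $\g^-(\omega)\subset\fv$. The sum of the irreducible $G$-submodules of $\fv$ is invariant under $\Aut(G)$. By minimality, $\fv$ is a direct sum of irreducible modules $\fv_i$.

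The image of $\g$ in $\mathfrak{gl}(\fv_i)$ is reductive. Its semisimple part is compact, since $G/\Rad G$ is compact. By Schur's lemma, its center lies in a copy of $\R$ or $\mathbb C$ that commutes with the action. Hence $G$ acts on $\fv_i$ by similarities of some inner product. The orthogonal sum of these inner products satisfies condition 2) of Lemma \ref{obstruction}. Condition 3) holds because $\kappa_\fv\le\kappa$. The lemma gives the conclusion.

\emph{Case 2: $\g/\fv$ has a negative exponent.} The closure of $V=\exp\fv$ is connected, abelian and normal. Its maximal torus is normal in $G$, hence trivial. So this closure is a vector group, and $V$ is a closed vector subgroup. Consequently $\pi_1(G/V)\cong\pi_1(G)$.

The group $\pi_1(T(G/V))$ injects into $\pi_1(G/V)$, because the second homotopy group of a Lie group vanishes. By Lemma \ref{torus}, $\Aut(G)$ acts on $T(G/V)$ through a finite group. The exponents on this torus are therefore zero, and $G/V$ has a negative essential exponent. The induced system on $G/V$ satisfies the hypotheses of the theorem. By induction it is not controllable, and neither is the original system.
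\end{proof}

A connected Lie group is \emph{of type R} if all eigenvalues of every $\Ad g$ have modulus one. Examples are nilpotent groups, compact groups and the connected Euclidean motion groups. The next theorem extends the criterion of \cite{ACCS} for constant drifts on simply connected nilpotent groups.

\begin{theorem}\label{typeR}
Let $G$ be of type R and let $\beta$ be integrable. System \eqref{sys} is controllable if and only if $\cR(\omega)$ and $\cC(\omega)$ are almost surely open and all essential exponents vanish.
\end{theorem}

\begin{proof}
A noncompact simple Lie algebra contains an element $X$ such that $\ad X$ has a nonzero real eigenvalue. Hence $G/\Rad G$ is compact, and (H) holds with $H=\Rad G$. Sufficiency is Theorem \ref{sufficient}. Conversely, controllability clearly implies openness. Since $\kappa=0$, Theorem \ref{amenable} excludes nonzero essential exponents.
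\end{proof}

\begin{example}\label{frozen}
On the affine group, take $a=0$, $b(u)=(e^u,u)$ and $U=[-\frac12,\frac12]$. Then $\kappa=\frac12<\log2$. By Theorem \ref{amenable}, neither of the constant systems with $d=2$ and $d=\frac12$ is controllable. If $d$ takes these two values independently and with equal probabilities, the system is controllable by Proposition \ref{affine}.
\end{example}

\begin{example}\label{heis}
Write the Heisenberg group as $\R^2\times\R$, with product
\[
(v,z)(v',z')=\big(v+v',\ z+z'+\tfrac12\det(v,v')\big).
\]
Given a bounded measurable function $w$ on $\Omega$ and a parameter $E\in\R$, put
\[
f_\omega(v,z)=(A_\omega v,z),\qquad
A_\omega=\begin{pmatrix}E-w(\omega)&-1\\1&0\end{pmatrix},\qquad
b(u)=((u_1,0),u_2),\quad u\in[-1,1]^2.
\]
The vectors $e_1$ and $A_\omega e_1$ span $\R^2$. So $(u,u')\mapsto b(u)f_\omega(b(u'))$ is a submersion at the origin, and the system is locally controllable. Its exponents are $0$ and $\pm\lambda(E)$, where $\lambda(E)$ is the Lyapunov exponent of the discrete Schr\"odinger operator with potential $w(\theta^k\omega)$. By Theorem \ref{typeR}, the system is controllable exactly when $\lambda(E)=0$.

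If the potential is independent and not almost surely constant, then $\lambda(E)>0$ for all $E$ by Furstenberg's theorem \cite{Fur}. The system is then never controllable. This holds even if $|E-w|<2$ everywhere, in which case every frozen system is controllable.

Now let $\theta$ be an irrational rotation of $\R/\Z$, and let $w(\omega)=2s\cos(2\pi\omega)$ with $0<s\le1$. The exponent $\lambda(E)$ vanishes on the spectrum of this almost Mathieu operator \cite{BJ}, and it is positive off the spectrum, as for every ergodic Schr\"odinger operator. The spectrum is a Cantor set \cite{AJ}. Thus the system is locally controllable for every $E$, and controllable exactly on a Cantor set of values of $E$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Arn} L. Arnold, \emph{Random Dynamical Systems}, Springer, 1998.

\bibitem{AJ} A. Avila and S. Jitomirskaya, The Ten Martini Problem, \emph{Ann. of Math.} 170 (2009), 303--342.

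\bibitem{ACCS} V. Ayala, T. M. Cavalheiro, J. A. N. Cossich and A. J. Santana, Controllability of discrete-time linear systems on solvable Lie groups, arXiv:2302.00145.

\bibitem{ADS} V. Ayala and A. Da Silva, Controllability of linear systems on Lie groups with finite semisimple center, arXiv:1601.00458.

\bibitem{BN} J. Bochi and A. Navas, A geometric path from zero Lyapunov exponents to rotation cocycles, \emph{Ergodic Theory Dynam. Systems} 35 (2015), 374--402.

\bibitem{BJ} J. Bourgain and S. Jitomirskaya, Continuity of the Lyapunov exponent for quasiperiodic operators with analytic potential, \emph{J. Stat. Phys.} 108 (2002), 1203--1218.

\bibitem{CCSfin} T. M. Cavalheiro, J. A. N. Cossich and A. J. Santana, Controllability of discrete-time linear systems on Lie groups with finite semisimple center, arXiv:2308.02991.

\bibitem{CCS} F. Colonius, J. A. N. Cossich and A. J. Santana, Controllability properties and invariance pressure for linear discrete-time systems, \emph{J. Dynam. Differential Equations} 34 (2022), 5--28.

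\bibitem{DS} A. Da Silva, Controllability of linear systems on solvable Lie groups, arXiv:1411.5979.

\bibitem{DS26} A. Da Silva, Open reachable sets and control sets for linear control systems on Lie groups, arXiv:2612.26591.

\bibitem{Fur} H. Furstenberg, Noncommuting random products, \emph{Trans. Amer. Math. Soc.} 108 (1963), 377--428.

\bibitem{JN} R. Johnson and M. Nerurkar, Controllability, stabilization, and the regulator problem for random differential systems, \emph{Mem. Amer. Math. Soc.} 136 (1998), no.~646.

\bibitem{Kes} H. Kesten, Sums of stationary sequences cannot grow slower than linearly, \emph{Proc. Amer. Math. Soc.} 49 (1975), 205--211.

\bibitem{Kna} A. W. Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd ed., Birkh\"auser, 2002.

\bibitem{Kne} M. Kneser, Summenmengen in lokalkompakten abelschen Gruppen, \emph{Math. Z.} 66 (1956), 88--110.

\bibitem{SB} W. E. Schmitendorf and B. R. Barmish, Null controllability of linear systems with constrained controls, \emph{SIAM J. Control Optim.} 18 (1980), 327--345.

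\end{thebibliography}
\end{document}
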